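\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fu}{\mathfrak{u}}

\begin{document}

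\title[Bounded polynomials and duality gaps]{Bounded polynomials and the periodicity of duality gaps in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the semidefinite relaxation of a system of polynomial constraints is free of duality gap for every objective function. For equations, and for inequalities under a strict feasibility assumption, this happens at a large even order exactly when the homogenized ideal is real along the common complex zeros of the bounded polynomials. Hence the orders without gap are finite in number or eventually form an arithmetic progression. Every period occurs, already for cubic equations in nine variables. We also characterize the problems whose gap can be removed by new variables and redundant constraints.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g_i,h_j\in\R[x]=\R[x_1,\dots,x_n]$, and consider the polynomial optimization problem (POP)
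\begin{align}
 \text{minimize } & f(x)\nonumber\\
 \text{subject to } & g_i(x)\geq0,\ i=1,\ldots,\ell;\label{pop}\\
 & h_j(x)=0,\ j=1,\ldots,m.\nonumber
\end{align}
We assume throughout that its feasible set $K$ is nonempty. Put $g_0=1$ and $I=\langle h_1,\dots,h_m\rangle$. Let $M_{2k}$ consist of the polynomials $\sum_i\sigma_ig_i+\sum_jr_jh_j$ in which each $\sigma_i$ is a sum of squares and each term has degree at most $2k$. Their union over $k$ is the quadratic module $M$. Lasserre's relaxations \cite{Las} of order $2k$ are the semidefinite programs (SDP)
\begin{align*}
(\cP_{2k})\quad & f_{2k}^*=\inf\{L(f)\mid L\in(\R[x]_{2k})^*,\ L(1)=1,\ L\geq0\text{ on }M_{2k}\},\\
(\cD_{2k})\quad & q_{2k}^*=\sup\{q\in\R\mid f-q\in M_{2k}\},
\end{align*}
where $\R[x]_{2k}$ is the space of polynomials of degree at most $2k$ and $\sup\emptyset=-\infty$.

Two kinds of conditions on the constraints are known to give $f_{2k}^*=q_{2k}^*$ for all $f$. The first kind concerns the vanishing ideal $\cI(K)$. Lasserre \cite{Las} treated the case where $K$ has an interior point, and Marshall \cite{Mar03} worked modulo $\cI(K)$. Sekiguchi, Takenawa and Waki \cite{STW} studied the condition $\cI(K)=I$, which makes $I$ a real ideal, and gave an algorithm that enlarges $I$ until it holds. Versions with graded bases of real ideals are found in Baldi and Mourrain \cite{BM} and in Halaseh, Magron and Skomra \cite{HMS}. The second kind concerns boundedness: Josz and Henrion \cite{JH} proved that a ball constraint suffices, whatever $I$ is. Compactness of $K$ alone does not suffice \cite{Schw}. For a single SDP, Pataki \cite{Pat} characterized the stronger property that there is no gap \emph{and} the dual optimum is attained for all objectives. That property amounts to closedness of a cone, and a ball constraint does not imply it.

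Neither kind of condition is necessary. In this paper we ask where the ideal really has to be real, and what the set
\[
 \Gamma=\{k\geq1\mid f_{2k}^*=q_{2k}^*\text{ for all }f\in\R[x]_{2k}\}
\]
can look like. The answer involves two algebraic subsets of $\PP^n(\C)$. One is the locus $Z$ where the homogenized equations fail to generate a real ideal. The other is the common zero set $Y_k$ of the polynomials whose moments are bounded in $(\cP_{2k})$. Under a regularity assumption, which is vacuous when there are no inequalities, we prove for large $k$ that
\[
 k\in\Gamma\iff Y_k\cap Z=\emptyset
\]
(Theorem~\ref{main}). The two known kinds of conditions are the extreme cases $Z=\emptyset$ and $Y_k=\emptyset$.

Between these extremes, the gap can disappear and return periodically as the order grows. Up to a finite set, $\Gamma$ is empty, or consists of the multiples of an integer, or of its odd multiples, and all of these occur (Theorem~\ref{period}). For instance, there are cubic equations depending on an angle $\theta$ for which $k\geq3$ lies in $\Gamma$ exactly when $k\theta\in2\pi\mathbb Z$ (Example~\ref{rotation}).

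We also consider modifications of a POP which, like a redundant ball constraint, do not enlarge the quadratic module. Under strict feasibility, some such modification removes the gap if and only if $\cI(K)/I$ is a finite module over the ring of bounded elements. Otherwise every such modification leaves the sum of squares side behind by a factor of at least two in the order, up to an additive constant (Theorem~\ref{repair}).

Our tools are facial reduction \cite{BW} and the closedness argument of Powers and Scheiderer \cite{PoS} and Marshall \cite{Mar03}. Lemma~\ref{closure} is a graded form of the descriptions of closures in \cite{Sche,BM}. Bounded polynomials are known to govern the moment problem \cite{Schm03}, and their relation to divisors at infinity is studied in \cite{PlS}.

Section 2 states the results on $\Gamma$ and proves a criterion at a fixed order that is valid for arbitrary constraints. Section 3 proves the two main theorems and constructs the examples. Section 4 is about detecting and removing the gap.

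\section{Duality at a given order}

Let $R=\R[x_0,\dots,x_n]$, and let $R_t$ be the space of forms of degree $t$. We identify $\R[x]_{2k}$ with $R_{2k}$ by homogenization, so that $1$ becomes $x_0^{2k}$. Put $d_i=\lceil\deg g_i/2\rceil$ and
\[
 G_i=x_0^{2d_i}g_i(x/x_0),\qquad H_j=x_0^{\deg h_j}h_j(x/x_0),\qquad J=\langle H_1,\dots,H_m\rangle.
\]
Then $M_{2k}$ is the sum of $J_{2k}$ and the convex cone generated by the forms $p^2G_i$ with $p\in R_{k-d_i}$ and $0\leq i\leq\ell$. A product of vector spaces means the span of the products of their elements.

We define an ascending chain of homogeneous ideals by $N^{(0)}=J$ and
\[
 N^{(j+1)}_t=\{p\in R_t\mid -p^2\in M_{2t}+N^{(j)}_{2t}\}.
\]
These sets, and similar ones below, are vector spaces because $(p+p')^2+(p-p')^2=2p^2+2p'^2$. The chain stabilizes at an ideal $N$. We fix $k_1\geq\max\{1,d_1,\dots,d_\ell\}$ such that every $N^{(j)}$ is generated in degrees at most $k_1$.

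We call the constraints \emph{regular} if no $G_i$ is a zero divisor on $R/N$. By Lemma~\ref{real} below, they are regular and $N$ is the real radical $\sqrt[\R]{J}$ whenever the real zeros of $J$ at which all $G_i$ are positive are Zariski dense among the real zeros of $J$ in $\PP^n$. This covers every system of equations.

Put $\hM_{2k}=M_{2k}+N_{2k}$ and
\[
 \cB_k=\{f\in R_{2k}\mid Cx_0^{2k}\pm f\in\hM_{2k}\text{ for some }C>0\}.
\]
For $k\geq k_1$, Lemma~\ref{closure} shows that $f\in\cB_k$ if and only if $L(f)$ is bounded on the feasible set of $(\cP_{2k})$. Let $Y_k$ and $Z$ be the zero sets in $\PP^n(\C)$ of $\cB_k$ and of the ideal quotient $(J:N)$, respectively. Thus $Z$ is the set of points at which $J$ and $N$ differ locally. Since $x_0^{2k}\in\cB_k$, the set $Y_k$ lies at infinity.

The following two theorems are proved in Section 3.

\begin{theorem}\label{main}
For all sufficiently large $k$, condition $(2)$ below implies $(1)$. If the constraints are regular, then $(1)$ implies $(2)$ for all $k\geq k_1$.
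\begin{enumerate}
\item $f_{2k}^*=q_{2k}^*$ for every $f\in\R[x]_{2k}$;
\item $Y_k\cap Z=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{period}
If the constraints are regular, then $\Gamma$ differs by a finite set from one of
\[
 \emptyset,\qquad\{\rho,2\rho,3\rho,\dots\},\qquad\{\rho,3\rho,5\rho,\dots\},
\]
where $\rho$ is a positive integer. All these sets occur. For $\ell=0$, exactly those of the first two kinds occur.
\end{theorem}

When there are enough real points at infinity, reality of the ideal is necessary as well as sufficient.

\begin{corollary}\label{ci}
Let $\ell=0$. Suppose that $H_1,\dots,H_m$ is a regular sequence and that its real zeros at infinity form a subset of $\PP^n(\R)$ of dimension at least $m$. Then $\Gamma$ is cofinite if $J$ is real, and finite otherwise.
\end{corollary}

\begin{proof}
If $J$ is real, then $Z$ is empty. Otherwise $N/J$ is a nonzero submodule of $R/J$, and $\dim Z=n-m$ because $J$ is unmixed. Evaluating $Cx_0^{2k}\pm f$ shows that every $f\in\cB_k$ vanishes at the real zeros of $J$ at infinity. Hence $\dim Y_k\geq m$, and $Y_k$ meets $Z$ in $\PP^n(\C)$.
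\end{proof}

\begin{example}
(i) If some $g_i$ equals $C-\sum x_j^2$, then $\cB_k$ contains all $x_j^{2k}$, so $Y_k=\emptyset$.

(ii) If $\cI(K)=I$ and $J$ is the full homogenization of $I$, then $N=J$, because $N$ vanishes on $K$. So $Z=\emptyset$.

(iii) The assumption on $J$ in (ii) is needed, and it should be added to \cite[Proposition 2.1]{STW}. The polynomials $h_1=x_1$ and $h_2=x_2+x_1x_2^2$ generate the real ideal $\langle x_1,x_2\rangle$, but $J=\langle x_1,x_0^2x_2\rangle$ and $(0:0:1)\in Y_k\cap Z$. Indeed, $f=x_2^{2k-1}$ has $f_{2k}^*=0$ and $q_{2k}^*=-\infty$ for $k\geq2$.
\end{example}

We prepare the proofs with two elementary facts. First, a form $G\in R_{2d}$ is a difference of sums of squares of forms. So for a homogeneous ideal $\fa$,
\begin{equation}\label{support}
 \pm f\in M_{2t}+\fa_{2t}\ \Longrightarrow\ \pm fG\in M_{2t+2d}+\fa_{2t+2d}.
\end{equation}
Second, let $\varphi$ be a linear map on tuples of symmetric matrices which kills no nonzero positive semidefinite tuple. By compactness of the unit sphere there is $c>0$ with
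\begin{equation}\label{gram}
 \|\varphi(X)\|\geq c\|X\|\quad\text{for all }X\succeq0.
\end{equation}
The cone $\{\varphi(X)\mid X\succeq0\}$ is then closed and contains no line. We will apply this to Gram matrices of sums of squares.

\begin{lemma}\label{real}
The ideal $N$ is real, and it vanishes at every real zero of $J$ where all $G_i\geq0$. If a sum of forms $p^2G_i$ of the same degree lies in $N$, then so does each $pG_i$.
\end{lemma}

\begin{proof}
The vanishing follows by induction along the chain. Each term of the given sum satisfies $\pm p^2G_i\in\hM_{2t}$, where $2t$ is its degree. By \eqref{support}, $-(pG_i)^2\in\hM_{2t+2d_i}$. Since the chain has stabilized, $pG_i\in N$. The case $i=0$, applied successively to the homogeneous parts of highest degree, shows that $N$ is real.
\end{proof}

\begin{lemma}\label{closure}
Let $k\geq k_1$. Then $\hM_{2k}$ is the closure of $M_{2k}$, and $f_{2k}^*=\sup\{q\mid f-qx_0^{2k}\in\hM_{2k}\}$. Moreover $k\in\Gamma$ if and only if $x_0^{2k}+N_{2k}\subset M_{2k}$.
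\end{lemma}

\begin{proof}
Choose a complement of $(N:G_i)_{k-d_i}$ in $R_{k-d_i}$ for each $i$. The cone $\hM_{2k}/N_{2k}$ is the image of the positive semidefinite Gram matrices on these complements. By Lemma~\ref{real}, \eqref{gram} applies, so $\hM_{2k}$ is closed.

Let $L\geq0$ on $M_{2k}$. It kills $J_{2k}$. If it kills $N^{(j)}_{2k}$, then $L(p^2)=0$ for $p\in N^{(j+1)}_k$, and by the Cauchy--Schwarz inequality it kills $N^{(j+1)}_kR_k=N^{(j+1)}_{2k}$. Hence $N_{2k}$ lies in the closure of $M_{2k}$, which proves the first assertion.

Let $L_0$ be evaluation at a point of $K$, and let $q\leq f_{2k}^*$. For $L$ as above and $\varepsilon>0$, the functional $L+\varepsilon L_0$ is a positive multiple of a feasible one. Letting $\varepsilon\to0$ gives $L(f-qx_0^{2k})\geq0$, so $f-qx_0^{2k}\in\hM_{2k}$. The converse is clear, and the formula follows.

If $k\in\Gamma$ and $f\in N_{2k}$, then $q_{2k}^*=f_{2k}^*=0$, so $x_0^{2k}+f\in M_{2k}$. Conversely, the inclusion implies $\varepsilon x_0^{2k}+\hM_{2k}\subset M_{2k}$ for all $\varepsilon>0$, so $k\in\Gamma$.
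\end{proof}

In this proof, an element $p$ with $L(p^2)=0$ was multiplied by all forms of degree $k$. The next proposition says that there is no gap exactly when bounded multipliers are enough. Put
\[
 B_{i,k}=\{p\in R_{k-d_i}\mid p^2G_i\in\cB_k\},
\]
and for a subspace $E\subset N_{2k}$ put
\[
 U_i(E)=\{p\in R_{k-d_i}\mid -p^2G_i\in M_{2k}+E\}.
\]
Then $U_i(E)\subset B_{i,k}$, and $U_i(E)G_i\subset N$ by Lemma~\ref{real}. So
\begin{equation}\label{chain}
 E_0=J_{2k},\qquad E_{j+1}=J_{2k}+\sum_iB_{i,k}\,U_i(E_j)\,G_i
\end{equation}
is an ascending chain of subspaces of $N_{2k}$. Let $E_\infty$ be its limit.

\begin{proposition}\label{fixed}
For arbitrary constraints and $k\geq k_1$, we have $k\in\Gamma$ if and only if $E_\infty=N_{2k}$.
\end{proposition}

\begin{proof}
Let $k\in\Gamma$. Choose a complement $W_i$ of $U_i(E_\infty)$ in $B_{i,k}$, and let $Q$ be the convex cone in $R_{2k}/E_\infty$ generated by the $w^2G_i$ with $w\in W_i$. If a sum of such forms lies in $E_\infty$, then each $w$ lies in $U_i(E_\infty)$ and is zero. By \eqref{gram}, $Q$ is closed and contains no line.

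Take $f\in N_{2k}$ and $\varepsilon>0$. By Lemma~\ref{closure}, $\varepsilon x_0^{2k}+f$ is a sum of forms $p^2G_i$ modulo $J_{2k}$. Each term satisfies $\varepsilon x_0^{2k}-p^2G_i\in\hM_{2k}$, so $p\in B_{i,k}$. Replacing $p$ by its component in $W_i$ changes $p^2G_i$ by an element of $E_\infty$. Hence the class of $\varepsilon x_0^{2k}+f$ lies in $Q$, and so does that of $f$. The same holds for $-f$, and therefore $f\in E_\infty$.

Conversely, suppose $E_\infty=N_{2k}$. Let $\Phi=\sum_i\sum_bb^2G_i$, where $b$ runs over a basis of $B_{i,k}$. For each $b\in B_{i,k}$ there is $C$ with $C\Phi-b^2G_i\in M_{2k}$. Consider the vector space
\[
 T=\{f\in R_{2k}\mid\varepsilon\Phi\pm f\in M_{2k}\text{ for all }\varepsilon>0\},
\]
which contains $E_0$. If $E_j\subset T$ and $u\in U_i(E_j)$, then $u^2G_i\in T$. For $b\in B_{i,k}$ and $\delta>0$ we have
\[
 \delta^2b^2G_i+\delta^{-2}u^2G_i\pm2buG_i\in M_{2k},
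\]
so $buG_i\in T$. Thus $E_{j+1}\subset T$, and by induction $N_{2k}\subset T$.

Since $\Phi\in\cB_k$, we can write $Cx_0^{2k}-\Phi=\mu+\nu$ with $C>0$, $\mu\in M_{2k}$ and $\nu\in N_{2k}$. Then
\[
 Cx_0^{2k}-\tfrac12\Phi=\mu+(\tfrac12\Phi+\nu)\in M_{2k}.
\]
Adding $\frac12\Phi+N_{2k}\subset M_{2k}$ gives $Cx_0^{2k}+N_{2k}\subset M_{2k}$, so $k\in\Gamma$.
\end{proof}

\section{Real ideals and bounded polynomials}

In this section we compare different orders and prove Theorems~\ref{main} and~\ref{period}. A quadratic module need not be closed under multiplication, so we first see which products remain bounded.

\begin{lemma}\label{bounded}
{\rm(i)} $\cB_k$ is spanned by $N_{2k}$ and the forms $p^2G_i$ with $p\in B_{i,k}$. For $k\geq k_1$, $Y_k$ is the common zero set of the spaces $B_{i,k}G_i$.\\
{\rm(ii)} If $t\leq k$, then $\cB_tB_{i,k}\subset B_{i,k+2t}$.\\
{\rm(iii)} $B_{0,t}B_{0,k}\subset B_{0,k+t}$ for all $t$ and $k$.
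\end{lemma}

\begin{proof}
(i) Suppose $Cx_0^{2k}\pm f\in\hM_{2k}$, and write $Cx_0^{2k}+f$ as a sum of forms $p^2G_i$ modulo $N$. Then $2Cx_0^{2k}-p^2G_i\in\hM_{2k}$ for each term, so $p\in B_{i,k}$. Also $x_0^k\in B_{0,k}$. This proves the first assertion. The second follows since $N_k\subset B_{0,k}$ and $N_{2k}=N_kR_k$.

(ii) Let $e=Cx_0^{2t}$ satisfy $e\pm f\in\hM_{2t}$. Then
\[
 2e(e^2-f^2)=(e-f)^2(e+f)+(e+f)^2(e-f)\in\hM_{6t}.
\]
Multiplying by $x_0^{2(k-t)}$ gives $C^2x_0^{2k+4t}-f^2x_0^{2k}\in\hM_{2k+4t}$. For $p\in B_{i,k}$ we also have $f^2(C'x_0^{2k}-p^2G_i)\in\hM_{2k+4t}$ for some $C'$. Together these show $fp\in B_{i,k+2t}$.

(iii) Use $CC'x_0^{2k+2t}-b^2p^2=b^2(C'x_0^{2k}-p^2)+C'x_0^{2k}(Cx_0^{2t}-b^2)$.
\end{proof}

Put $\Gamma'=\{k\geq k_1\mid Y_k\cap Z=\emptyset\}$. By (i) and (ii), $Y_{k+2t}\subset Y_k\cup Y_t$ for $k_1\leq t\leq k$. Hence
\begin{equation}\label{add}
 t,k\in\Gamma',\ t\leq k\ \Longrightarrow\ k+2t\in\Gamma'.
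\end{equation}

\begin{lemma}\label{generate}
For all sufficiently large $k\in\Gamma'$ and all $j$,
\[
 N^{(j)}_{2k}=J_{2k}+\sum_iB_{i,k}\,N^{(j)}_{k-d_i}\,G_i.
\]
\end{lemma}

\begin{proof}
We may assume $\Gamma'\neq\emptyset$ and, since the chain is finite, fix $j$. The finitely generated graded module $F=N^{(j)}/J$ is annihilated by $(J:N)$. If a homogeneous ideal $\fa$ has no zero on $Z$, then $\fa+(J:N)$ contains all forms of large degree, so $F$ and $\fa F$ agree in large degrees.

Let $t=\min\Gamma'$. By \eqref{add}, $\Gamma'$ is a finite union of progressions $\{k'+2at\mid a\geq0\}$, and it is enough to treat one of them. Take for $\fa$ first the ideal generated by the $B_{i,k'}G_i$, and then the ideal generated by $\cB_t$. For all large $s$ we obtain
\[
 F_s=\sum_iB_{i,k'}G_iF_{s-k'-d_i},\qquad F_{s+2t}=\cB_tF_s.
\]
For large $k=k'+2at$, these give $F_{2k}=\sum_i\cB_t^{\,a}B_{i,k'}G_iF_{k-d_i}$. Finally $\cB_t^{\,a}B_{i,k'}\subset B_{i,k}$ by Lemma~\ref{bounded}(ii).
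\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(2) $\Rightarrow$ (1). Let $k\in\Gamma'$ be large. We show $N^{(j)}_{2k}\subset E_j$ by induction, the case $j=0$ being trivial. If $u\in N^{(j+1)}_{k-d_i}$, then $-u^2G_i\in M_{2k}+N^{(j)}_{2k}$ by \eqref{support}, so $u\in U_i(E_j)$. Lemma~\ref{generate} now gives $N^{(j+1)}_{2k}\subset E_{j+1}$. Thus $E_\infty=N_{2k}$, and Proposition~\ref{fixed} applies.

(1) $\Rightarrow$ (2). Since $U_i(E_\infty)G_i\subset N$, regularity gives $U_i(E_\infty)\subset N$. By Proposition~\ref{fixed},
\[
 N_{2k}\subset J_{2k}+\sum_iB_{i,k}G_i\,N_{k-d_i}.
\]
Let $P\in Y_k$, and pass to the local ring of $\PP^n_\C$ at $P$, with maximal ideal $\mathfrak m_P$. There $N$ is generated by $N_{2k}$, and the spaces $B_{i,k}G_i$ vanish at $P$. Hence $N_P=J_P+\mathfrak m_PN_P$. Nakayama's lemma gives $N_P=J_P$, that is, $P\notin Z$.
\end{proof}

The next two examples realize the sets listed in Theorem~\ref{period}.

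\begin{example}\label{odd}
In the variables $x_1,x_2,z$, put $b=x_1^{2\rho-1}x_2$ and take
\[
 h_1=z^2,\quad h_2=z(x_1^2+x_2^2-1),\quad g_1=1+b,\quad g_2=1-b.
\]
The set $K$ is Zariski dense in the plane $z=0$, so $N=\langle z\rangle$ and the constraints are regular. The set $Z$ is the projective unit circle in this plane, whose points at infinity are $P_\pm=(0:1:\pm\sqrt{-1}:0)$. We claim that $k\geq k_1$ lies in $\Gamma'$ if and only if it is an odd multiple of $\rho$.

We have $1\in B_{1,\rho}$ and $b\in\cB_\rho$, so $b^a\in B_{1,(2a+1)\rho}$ by Lemma~\ref{bounded}(ii). As $b^aG_1$ does not vanish at $P_\pm$, one direction follows.

For the other, set $z=0$ and $x_0=1$. If $p^2g_i$ is bounded on $K$, then for $|c|<1$ the Laurent polynomial $p(\tau,c\tau^{1-2\rho})$ is bounded on $\tau>0$, hence constant. Therefore $p\in\R[b]$. It suffices to show $\deg p^2g_i<2k$ for $p\in B_{i,k}$, since then $P_\pm\in Y_k$. This is clear if $\rho\nmid k$. Suppose that $k/\rho$ is even. For $i=1,2$ it holds because $p^2g_i$ has odd degree in $b$. For $i=0$, write $C=p^2+\sigma_0+\sigma_1g_1+\sigma_2g_2$ with terms of degree at most $2k$. Every square here comes from the corresponding $B_{i,k}$, so the last two terms have degree less than $2k$. The same then holds for $p^2$.
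\end{example}

\begin{example}\label{rotation}
Let $\zeta=e^{\sqrt{-1}\,\theta}$. We use ten homogeneous coordinates: a variable $z$ and three vectors $\xi_a=(s_a,w_a)\in\R\times\C=\R^3$, $a=1,2,3$. The homogenizing coordinate is $x_0=s_1+s_2+s_3$. Write $\xi_4=(s_1,w_4)$ with $w_4=\zeta w_1$, and $[\xi,\xi']=ss'-\operatorname{Re}(w\overline{w'})$. Let $\fp$ be generated by the entries of
\[
 [\xi_a,\xi_a],\quad[\xi_a,\xi_{a+1}],\quad\xi_a\wedge\xi_{a+1}\quad(a=1,2,3),\qquad\xi_1\otimes\xi_2\otimes\xi_3,
\]
and let $J=\fp+\langle z^2,z\xi_2,z\xi_3\rangle$. No generator is divisible by $x_0$, so $J$ comes from equations of degree at most three in nine variables. We claim that for every $k\geq3$,
\begin{equation}\label{root}
 k\in\Gamma\iff\zeta^k=1.
\end{equation}

The set $K$ is a cycle of three cylinders. On the $a$th one, $\xi_a=\tau(1,v)$ and $\xi_{a+1}=(1-\tau)(1,v)$ with $\tau\in\R$ and $|v|=1$, while $z$ and the remaining vector vanish. The homogeneous vanishing ideal of $K$ is $\fp+\langle z\rangle$. To see this, note that it is graded by the degrees in $\xi_1,\xi_2,\xi_3$. If all three degrees are positive, $\fp$ contains every form. In degree $(i,j,0)$, the forms modulo $\xi_1\wedge\xi_2$ are the ternary forms of degree $i+j$ in one vector $\xi$, and the brackets give the multiples of $[\xi,\xi]$. The other degrees are alike. It follows that $N=N^{(1)}=\fp+\langle z\rangle$, that we may take $k_1=3$, and that
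\[
 N/J\cong z\cdot\R[\xi_1]/\langle[\xi_1,\xi_1]\rangle .
\]
So $Z$ is the projective closure of the circle $\xi_1=(1,v)$, $\xi_2=\xi_3=0$, $z=0$.

An element $p\in B_{0,k}$ is bounded on $K$, so it does not depend on $\tau$. Going around the cycle, we find that its restriction $\phi(v)$ to the circle satisfies $\phi(\zeta v)=\phi(v)$. If $\zeta^k\neq1$, the coefficients of $v^k$ and $v^{-k}$ in $\phi$ vanish. This means that $p$ vanishes at the two points at infinity of $Z$. Hence $k\notin\Gamma$ by Theorem~\ref{main}.

If $\zeta^k=1$, then
\[
 b=\sum_{a=1}^3\bigl((w_a+w_{a+1})^k-w_a^k\bigr)
\]
equals $v^k$ on each cylinder. Thus $x_0^{2k}-|b|^2\in N$, and $\operatorname{Re}b,\operatorname{Im}b\in B_{0,k}$. Also $zR_{k-1}\subset U_0(E_0)$. The trigonometric polynomials of degree at most $k-1$, multiplied by $1$, $v^k$ and $v^{-k}$, span those of degree at most $2k-1$. So $E_1=N_{2k}$, and $k\in\Gamma$ by Proposition~\ref{fixed}.
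\end{example}

\begin{proof}[Proof of Theorem~\ref{period}]
By Theorem~\ref{main} we may replace $\Gamma$ by $\Gamma'$. Suppose it is nonempty. Let $\rho=\gcd\Gamma'$, and choose $t_1,\dots,t_r\in\Gamma'$ with greatest common divisor $\rho$. By \eqref{add}, an element $k\geq\max t_a$ of $\Gamma'$ stays in $\Gamma'$ when we add any sum of the numbers $2t_a$, and hence any large multiple of $2\rho$. So each of the classes $0$ and $\rho$ modulo $2\rho$ has either finitely many or almost all of its positive members in $\Gamma'$. Some $t_a$ is an odd multiple of $\rho$, and all its odd multiples lie in $\Gamma'$ by \eqref{add}. This leaves the stated possibilities.

If $\ell=0$, then $\Gamma'$ is closed under addition by Lemma~\ref{bounded}(i) and (iii), which excludes the third kind. Example~\ref{rotation} realizes the first two kinds with $\ell=0$, and Example~\ref{odd} realizes the third.
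\end{proof}

\begin{remark}
In Example~\ref{rotation}, $\Gamma$ is infinite exactly when $\zeta$ is a root of unity. So this property is not semialgebraic in the coefficients of the constraints, and the period admits no bound in terms of the number of variables and the degrees.
\end{remark}

Periodicity is a feature of the non-Archimedean case. Recall that $M$ is Archimedean if $C-\sum x_j^2\in M$ for some $C$.

\begin{theorem}\label{arch}
If $M$ is Archimedean, then $\Gamma$ is finite or cofinite, whether or not the constraints are regular. If moreover $\ell=0$, then for large $k$ the set $Y_k$ is the Zariski closure of the real zeros of $J$ at infinity.
\end{theorem}

\begin{proof}
Choose $c\geq k_1$ with $C-\sum x_j^2\in M_{2c}$. For $k\geq c$ we have $x_j^2x_0^{2k}\in\cB_{k+1}$ for $0\leq j\leq n$, and hence $R_1B_{i,k}\subset B_{i,k+1}$. So $\fb_i=\bigoplus_{k\geq c}B_{i,k}$ is a homogeneous ideal. Define homogeneous ideals by
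\[
 \fe_0=J,\qquad\fe_{j+1}=J+\sum_i\fb_i\fu_{i,j}G_i,
\]
where $\fu_{i,j}$ is spanned by the forms $p\in R_{t-d_i}$, for all $t$, such that $-p^2G_i\in M_{2t}+(\fe_j)_{2t}$. This chain stabilizes at an ideal $\fe\subset N$, so only finitely many ideals are involved. Once every $k-d_i$ exceeds the degrees of all their generators, induction on $j$ shows that the space $E_j$ of \eqref{chain} is $(\fe_j)_{2k}$. By Proposition~\ref{fixed}, such a $k$ lies in $\Gamma$ if and only if $\fe_{2k}=N_{2k}$. This equality passes to all larger $k$, which proves the first assertion.

Let $\ell=0$. For large $k$, $Y_k$ is the zero set of $\fb_0$. If $p_1,\dots,p_r$ are forms of equal degree with $(\sum p_a^2)^t\in\fb_0$, then each $p_a^{2t}\in\fb_0$, because $(\sum p_a^2)^{2t}-p_a^{4t}$ is a sum of squares. So $\sqrt{\fb_0}$ is real, and by the Real Nullstellensatz $Y_k$ is the Zariski closure of its real points. These points are zeros of $J$ at infinity. The reverse inclusion was noted in the proof of Corollary~\ref{ci}.
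\end{proof}

\begin{remark}
Regularity is needed for (1) $\Rightarrow$ (2) in Theorem~\ref{main}. Keep $h_1,h_2$ from Example~\ref{odd}, with the single inequality $g_1=z(x_1+2)\geq0$. Then $K$ is the whole plane, so $P_\pm\in Y_k\cap Z$. On the unit circle, a polynomial $r$ of degree at most $2k-1$ can be written as $(x_1+2)r_1+r_2$, with $r_1>0$ of degree at most $2k-2$ and $\deg r_2\leq1$. By the Fej\'er--Riesz theorem, $r_1$ is a sum of squares of polynomials of degree at most $k-1$ there. The congruence $1+zr\equiv(1+zr_2/2)^2+r_1g_1$ shows that every $k\geq3$ lies in $\Gamma$.

For constraints that are neither regular nor Archimedean, Proposition~\ref{fixed} still applies, but we do not know whether $\Gamma$ must be eventually periodic.
\end{remark}

\section{Algorithms for detecting or removing the gap}

If $\ell=0$ and $K$ is compact, then $M$ is Archimedean by Schm\"udgen's theorem \cite{Schm91}. Theorems~\ref{main} and~\ref{arch} then justify the following test, in which no SDP is solved.

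\begin{algorithm}
Input: $h_1,\dots,h_m$ with a nonempty compact real zero set.
\begin{enumerate}
\item Compute $N=\sqrt[\R]{J}$ and $N_\infty=\sqrt[\R]{J+\langle x_0\rangle}$, for instance as in \cite[Section 4]{STW}.
\item If $(J:N)+N_\infty$ has no zero in $\PP^n(\C)$, report that $\Gamma$ is cofinite. Otherwise report that $\Gamma$ is finite.
\end{enumerate}
\end{algorithm}

\begin{example}
The equations $(x_1^2+x_2^2-1)^2=0$ and $(x_1^4+x_2^2-1)^2=0$ both describe a smooth oval by a non-real ideal. The first has no real zero at infinity, so $\Gamma$ is cofinite. For the second, $(0:0:1)$ is a real point at infinity of $Z$, so $\Gamma$ is finite.
\end{example}

We turn to removing the gap. Let $A=\R[x]/I$, and regard $M$ as a subset of $A$. A \emph{reformulation} of \eqref{pop} is a system of constraints in variables $x'$, with ideal $I'$ and quadratic module $M'$, together with an $\R$-algebra isomorphism $\R[x']/I'\cong A$ that maps $M'$ onto $M$. This allows other generators of $I$, new variables standing for polynomials, and additional inequalities taken from $M$. Put
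\[
 \fn=\cI(K)/I,\qquad B=\{a\in A\mid C\pm a\in M\text{ for some }C>0\}.
\]
The identity in the proof of Lemma~\ref{bounded}(ii) shows that the vector space $B$ is closed under squaring, so it is a subring of $A$.

\begin{algorithm}\label{alg}
Input: the constraints of \eqref{pop} and $b_1,\dots,b_s\in B$.
\begin{enumerate}
\item Introduce variables $y_1,\dots,y_s$, and put $I'=\langle I,y_1-b_1,\dots,y_s-b_s\rangle$.
\item Use as equations a Gr\"obner basis of $I'$ for a monomial order that refines the degree.
\item Keep $g_1,\dots,g_\ell$ and add $C-\sum y_a^2\geq0$, where $C>0$ is such that $C-\sum b_a^2\in M$.
\end{enumerate}
\end{algorithm}

The output is a reformulation. The next theorem shows that if any reformulation removes the gap, then one of these does. Here $\cV(I)$ is the real zero set of $I$.

\begin{theorem}\label{repair}
Suppose that the points of $K$ at which all $g_i$ are positive are Zariski dense in $\cV(I)$. The following conditions are equivalent.
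\begin{enumerate}
\item $\fn$ is a finitely generated $B$-module;
\item for some $b_1,\dots,b_s\in B$, the output of Algorithm~\ref{alg} has cofinite $\Gamma$;
\item some reformulation has infinite $\Gamma$.
\end{enumerate}
If they fail, then each reformulation has a constant $c$ with the following property: for all large $k$ there is an objective $f$ of degree at most $2k$ with $f_{2k}^*=0$ and $q_{4k-2c}^*\leq-1$.
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (2). By the Cayley--Hamilton theorem, for each $j$ some element
\[
 x_j^e+\beta_{j1}x_j^{e-1}+\dots+\beta_{je},\qquad\beta_{ja}\in B,\quad e\geq1,
\]
annihilates $\fn$. Run the algorithm with all the $\beta_{ja}$, and let $J,N,Y_k,Z$ refer to its output. By step (2), $J$ is the full homogenization of $I'$ \cite[Chapter 8, \S4]{CLO}. The ideal $N$ vanishes on the feasible set. Hence $(J:N)$ contains the homogenization of $x_j^e+y_{j1}x_j^{e-1}+\dots+y_{je}$, which restricts to $x_j^e$ on the subspace $x_0=y=0$. So $Z$ does not meet this subspace. By step (3), $\cB_k$ contains every $y_{ja}^{2k}$, so $Y_k$ lies in this subspace. Now apply the first assertion of Theorem~\ref{main}, which does not require regularity.

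(2) $\Rightarrow$ (3) is trivial. We assume that (1) fails and prove the last assertion. Since $q^*_{2k}\leq q^*_{4k-2c}$ for large $k$, it implies that (3) fails.

Fix a reformulation. Let $A_t\subset A$ be the image of $\R[x']_t$. Let $\nu_1,\dots,\nu_r$ be a Gr\"obner basis of the vanishing ideal of its feasible set, for an order refining the degree. Then
\begin{equation}\label{filt}
 \fn\cap A_t\subset\sum_aA_t\nu_a.
\end{equation}

We first construct a valuation. The ring $A/\operatorname{Ann}\fn$ is not integral over $B$, since otherwise it and $\fn$ would be finite $B$-modules. So for some minimal prime $\fp$ over $\operatorname{Ann}\fn$, the domain $A/\fp$ is not integral over $B$. Let $\kappa$ be its field of fractions. The integral closure of a subring of a field is the intersection of the valuation rings containing it \cite[Corollary 5.22]{AM}. Hence some valuation $v$ of $\kappa$ is nonnegative on the image of $B$ and has
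\[
 \gamma:=-\min_jv(x_j')>0.
\]
We may assume $v(x_1')=-\gamma$. Note that $v\geq-t\gamma$ on $A_t$. Since $\fp$ lies in the support of $\fn$, there is a nonzero $A$-linear map $\lambda\colon\fn\to\kappa$. After scaling $\lambda$ and renumbering, we have $v(\lambda(\nu_1))=0\leq v(\lambda(\nu_a))$ for all $a$.

For large $k$, put $f_0=(x_1')^{2k-1-\deg\nu_1}\nu_1$. By the density assumption it vanishes on $\cV(I')$, and its homogenization in degree $2k$ is divisible by $x_0$. So this form vanishes at all real zeros of the homogenized equations. By Lemma~\ref{real} it lies in the ideal $N$ of the reformulation. Thus every real multiple of $f_0$ has moment value $0$ at order $2k$.

Suppose that $1+\tau f_0\in M'_{2t}$ for all $\tau\in\R$. We will show $t>2k-c$ for a constant $c$. Expressing the new inequalities through the old ones, we get identities in $A$ of the form
\[
 1+\tau f_0=\sum p^2g_i,\qquad p\in A_{t+c_1},
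\]
with $c_1$ independent of $k$, $t$ and $\tau$. As $1-\tau f_0\in M$, each $p$ lies in the vector space
\[
 D_i=\{p\in A_{t+c_1}\mid p^2g_i\in B\}.
\]
Let $W_i$ be a complement of $D_i\cap\fn$ in $D_i$, and put $E=\sum_iD_i(D_i\cap\fn)g_i$. Modulo $E$, the element $1+\tau f_0$ equals a sum $\sigma_\tau$ of terms $w^2g_i$ with $w\in W_i$. In particular $\sigma_\tau\equiv1$ modulo $\fn$. By the density assumption, a sum of such terms lies in $\fn$ only if every $w$ is zero. So \eqref{gram} shows that $\sigma_\tau$ remains bounded. Dividing by $\tau$ and letting $\tau\to\infty$, we get $f_0\in E$.

Choose $c_2$ with all $g_i\in A_{2c_2}$. For $p\in D_i$,
\[
 2v(pg_i)=v(p^2g_i)+v(g_i)\geq-2c_2\gamma.
\]
With \eqref{filt}, this gives $v\circ\lambda\geq-(t+c_1+c_2)\gamma$ on $E$. On the other hand, $v(\lambda(f_0))=-(2k-1-\deg\nu_1)\gamma$. Hence $t>2k-c$ with $c=c_1+c_2+\deg\nu_1+2$.

Consequently $1+\tau f_0\notin M'_{4k-2c}$ for some $\tau$, and $f=\tau f_0$ is the required objective.
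\end{proof}

\begin{example}
(i) If $\fn$ has finite dimension, no new variable is needed: the $\beta_{ja}$ above can be taken to be constants, and a Gr\"obner basis of $I$ already makes $\Gamma$ cofinite.

(ii) In Example~\ref{rotation}, the gap can be removed at all large orders if $\zeta$ is a root of unity, by \eqref{root}. For other $\zeta$, the elements of $B$ are constant on the circle. They act by scalars on the infinite-dimensional space $\fn$, so no reformulation helps.

(iii) Consider the equation $(x^2+y^2+z^2)(z-2)=0$ of \cite[Example 4.2]{STW}, without the inequality imposed there. Its real zero set is a plane and a point, and $\operatorname{Ann}\fn$ is generated by $x^2+y^2+z^2$. The elements of $B$ are constant on the plane, and so on the complex conic $x^2+y^2+4=z-2=0$. Therefore $A/\operatorname{Ann}\fn$ is not integral over $B$, and condition (1) fails. Here a curve without real points obstructs every reformulation, and one has to enlarge the quadratic module, as is done in \cite{STW}.
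\end{example}

\end{document}
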